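# The Laplacian Kernel of a Directed Graph: Sharp Diameter Bounds and Limits of Transductive Ranking

Claude

*Autonomous unpublished manuscript*

## Abstract

Agarwal's generalization bounds for ranking on graphs are governed by the largest diagonal entry of the Laplacian kernel. On an undirected graph this entry is at most linear in the diameter. We determine its worst case on strongly connected directed graphs of diameter at most $\rho$ whose nonzero transition probabilities are at least $1/\Delta$. For each fixed integer $\Delta\ge2$ and every teleportation probability $0\le\eta\le1/2$, the answer is

$$\Theta\left(\min\left\{\frac1\eta,\ \frac{\Delta^\rho\log\rho}{\rho}\right\}\right).$$

The upper bound follows from new estimates for the spectral gap and Cheeger constant of an $n$-vertex directed graph. For fixed $\Delta$ and $\varepsilon>0$, both estimates are sharp up to constants when $\rho\le n\le\Delta^{(1-\varepsilon)\rho}$. We also show that the ranking algorithm really does overfit on directed graphs. With $\Delta$, the label range and the regularization parameter fixed, the number of labels needed to make its worst-case expected generalization gap a small constant is $\min\{1/\eta,\Delta^{\rho/2}\}$, up to factors polynomial in $\rho$.

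## 1 Introduction

In transductive ranking, a learner sees a similarity graph and the labels of a few vertices, and must order all the vertices. A common approach is to minimize a pairwise loss with a graph-based regularizer (Agarwal, 2008, 2010; Saha et al, 2019). The stability analysis of Agarwal (2008) depends on the graph through one number: the largest diagonal entry $K_{\max}$ of the pseudo-inverse of the Laplacian. Extending an argument of Herbster et al (2005), Theorem 5 of that paper shows that

$$K_{\max}\le\rho\Delta \tag{1}$$

for a connected undirected graph of diameter $\rho$, where $\Delta$ is the largest degree divided by the smallest edge weight. The paper also applies its algorithm to directed graphs, using the Laplacian of Chung (2005) and the teleporting walk of Zhou et al (2005). It gives no counterpart of (1) for that case.

In this paper we find the best possible counterpart. For fixed $\Delta$ and no teleportation, the worst case of $K_{\max}$ has order $\Delta^\rho(\log\rho)/\rho$. More generally, writing $\operatorname{Log}x=1+\log_\Delta x$, we show that a strongly connected directed graph on $n$ vertices has Cheeger constant $\Phi$ and spectral gap $\gamma$ satisfying

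$$\Phi\ge\frac{c\,n}{\Delta^\rho\operatorname{Log}(n/\rho)},\qquad 
\gamma\ge\frac{c\,n}{\Delta^\rho\operatorname{Log}(n/\rho)\operatorname{Log}n}.$$

For fixed integer $\Delta\ge2$ and $\varepsilon>0$, one family of unweighted graphs attains both bounds up to constants throughout the range $\rho\le n\le\Delta^{(1-\varepsilon)\rho}$.

These bounds improve as $n$ grows, which matters for learning. A graph that can hold a large training set cannot have the largest possible kernel. As a result, the worst-case number of labels needed for generalization is only about the square root of the worst-case $K_{\max}$.

For undirected graphs, bounds on the spectral gap in terms of size, degree and diameter go back to Landau and Odlyzko (1981). For directed graphs, Chung (2005) proved that $\Phi^2/2\le\gamma\le2\Phi$, and it is well known that these quantities can be exponentially small. Chung (2006) bounded the diameter in terms of $\gamma$ and the stationary distribution. Aksoy et al (2016) determined how uneven that distribution can be on $n$ vertices. The canonical path method (Diaconis and Stroock, 1991; Sinclair, 1992), combined with the elementary estimate $\min_i\pi_i\ge\Delta^{-\rho}/n$, gives $1/\gamma=O(\rho n\Delta^{\rho+1})$. Our upper bounds refine this method. We know of no earlier determination of the extremal orders.

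Section 2 fixes notation. Section 3 gives the upper bounds, and Section 4 constructs graphs that attain them. Section 5 treats generalization, and Section 6 lists what remains open. The two longer proofs are in the appendices.

## 2 Preliminaries

Let $G=(V,E,w)$ be a strongly connected weighted directed graph on $n\ge2$ vertices, with loops allowed. Its random walk has transition probabilities $P_{ij}=w(i,j)/\sum_{j'}w(i,j')$. Let $\operatorname{dist}(i,j)$ be the least number of edges on a directed path from $i$ to $j$.

For $\Delta\ge2$ and an integer $\rho\ge1$, let $\mathcal G(\Delta,\rho)$ consist of the graphs in which all distances are at most $\rho$ and $P_{ij}\ge1/\Delta$ on every edge. The second condition holds whenever the largest weighted out-degree is at most $\Delta$ times the smallest weight.

For $0\le\eta\le1/2$, the teleporting walk has transition matrix

$$Q_{ij}=(1-\eta)P_{ij}+\frac{\eta}{n-1}\mathbf I_{\{i\ne j\}}.$$

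We read $1/\eta$ as $\infty$ when $\eta=0$. Let $\pi$ be the stationary distribution of $Q$, and let $\Pi=\operatorname{diag}(\pi)$. The Laplacian is

$$\mathbf L=\mathbf I-\tfrac12\left(\Pi^{1/2}Q\Pi^{-1/2}+\Pi^{-1/2}Q^T\Pi^{1/2}\right).$$

Let $\gamma$ be its smallest positive eigenvalue, and let $K_{\max}=\max_iL^+_{ii}$. Then $K_{\max}\le1/\gamma$.

For $p\in\{1,2\}$, define

$$\mathcal E_p(g)=\sum_{i,j}\pi_iQ_{ij}|g_i-g_j|^p.$$

If $f_i=\sqrt{\pi_i}\,g_i$, then $\mathbf f^T\mathbf L\mathbf f=\frac12\mathcal E_2(g)$, and $f$ lies in the column space $\mathcal F$ of $\mathbf L^+$ exactly when $\sum_i\pi_ig_i=0$. Every nonzero $g$ with this property satisfies

$$\frac1\gamma\ge\frac{2\sum_i\pi_ig_i^2}{\mathcal E_2(g)},\qquad L^+_{ii}\ge\frac{2\pi_ig_i^2}{\mathcal E_2(g)}, \tag{2}$$

and some such $g$ gives equality in the first inequality.

The stationary flow out of a set $A$ equals the flow into it, and is $\phi(A)=\frac12\mathcal E_1(\mathbf 1_A)$. The Cheeger constant is

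$$\Phi=\min_{\emptyset\ne A\subsetneq V}\frac{\phi(A)}{\min\{\pi(A),1-\pi(A)\}}.$$

The letters $c,C$ denote positive constants that may change from line to line. They are absolute in Section 3 and Appendix A. Elsewhere they may depend on $\Delta$.

## 3 Basic Bounds

**Theorem 1** *Let $G\in\mathcal G(\Delta,\rho)$ have $n\ge\rho$ vertices, and let $0\le\eta\le1/2$. Then*

$$\frac1\Phi\le C\min\left\{\frac1\eta,\kappa_1\right\},\qquad K_{\max}\le\frac1\gamma\le C\min\left\{\frac1\eta,\kappa_2\right\},$$

*where*

$$\kappa_p=\kappa_p(n,\Delta,\rho)=\frac{\Delta^\rho}{n}\operatorname{Log}(n/\rho)\,(\operatorname{Log}n)^{p-1}.$$

The condition $n\ge\rho$ is automatic when $\rho$ is the exact diameter.

We begin with some reductions. It suffices to prove, for $p\in\{1,2\}$ and all $g$, that

$$\min_{z\in\mathbb R}\sum_i\pi_i|g_i-z|^p\le C\min\{1/\eta,\kappa_p\}\,\mathcal E_p(g). \tag{3}$$

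The teleportation steps alone give $\mathcal E_p(g)\ge\frac\eta n\sum_j\sum_i\pi_i|g_i-g_j|^p$. This proves the bound with $1/\eta$.

Every vertex has at most $\Delta$ out-neighbours, so

$$|\{v:\operatorname{dist}(a,v)\le s\}|\le2\Delta^s. \tag{4}$$

It follows that $\kappa_p\ge c\rho$. This is clear if $n\le\Delta^\rho/\rho$. Otherwise, use $n\le2\Delta^\rho$ and $\operatorname{Log}(n/\rho)\ge\max\{1,1+\rho-2\log_2\rho\}$. Thus (3) holds when $\eta>1/(2\rho)$, and we may assume $\eta\le1/(2\rho)$.

The walk then follows any given path of $G$ of length $l\le\rho$ with probability at least $\frac12\Delta^{-l}$. Since $\pi=\pi Q^l$,

$$\sum_{i:\operatorname{dist}(i,a)=l}\pi_i\le2\Delta^l\pi_a. \tag{5}$$

Finally, let $z$ be a median of $g$ under the *uniform* distribution on $V$. The energies of the positive and negative parts of $g-z$ sum to at most $\mathcal E_p(g)$. It therefore suffices to prove $\mathcal E_p(g)\ge c/\kappa_p$ when

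$$g\ge0,\qquad\sum_i\pi_ig_i^p=1,\qquad B=\{v:g_v=0\}\text{ has at least }n/2\text{ elements}. \tag{6}$$

We shall use the following estimate, valid for $b\ge1$:

$$\sum_{l=1}^{s}\min\{\Delta^l,\Delta^s/b\}^{1/p}\le C(\Delta^s/b)^{1/p}\operatorname{Log}b. \tag{7}$$

Indeed, at most $\operatorname{Log}b$ terms have $\Delta^l\ge\Delta^s/b$, and the others form a geometric series.

**Lemma 1** *If $\eta\le1/(2\rho)$ and (6) holds, then $\mathcal E_p(g)\ge c\,n\Delta^{-\rho}(\operatorname{Log}n)^{-p}$.*

**Proof** Fix a shortest path from each $i\in V$ to each $v\in B$. Let $D_l(i,v)$ be the absolute change of $g$ along its $l$th edge, or zero if it has fewer than $l$ edges. Draw $i$ from $\pi$ and, independently, $v$ uniformly from $B$. Since $g_i\le\sum_lD_l(i,v)$, Minkowski's inequality gives

$$1\le\sum_{l=1}^\rho(\mathbf E D_l^p)^{1/p}.$$

If the $l$th edge is $(a,a')$, then $\operatorname{dist}(i,a)=l-1$ and $\operatorname{dist}(a',v)\le\rho-l$. By (4) and (5), this has probability at most

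$$2\Delta^{l-1}\pi_a\min\{1,4\Delta^{\rho-l}/n\}\le16\,\pi_aQ_{aa'}\min\{\Delta^l,\Delta^\rho/n\}.$$

Hence $\mathbf ED_l^p\le16\,\mathcal E_p(g)\min\{\Delta^l,\Delta^\rho/n\}$. Now apply (7). □

Lemma 1 proves Theorem 1 when $n\ge\rho^2$, because then $\operatorname{Log}n\le2\operatorname{Log}(n/\rho)$. The worst graphs, however, have only $\Theta(\rho)$ vertices, and there the lemma loses a logarithm. Appendix A completes the proof by cutting all the paths at a small set of vertices.

**Corollary 1** *For every $G\in\mathcal G(\Delta,\rho)$ and $0\le\eta\le1/2$,*

$$K_{\max}\le\frac1\gamma\le C\min\left\{\frac1\eta,\frac{\Delta^\rho\operatorname{Log}\rho}{\rho}\right\}.$$

**Proof** The right side is nondecreasing in the integer $\rho$, so we may take $\rho$ to be the exact diameter. Put $x=n/\rho\ge1$. Apply Theorem 1, using $\operatorname{Log}n\le\operatorname{Log}\rho\,\operatorname{Log}x$ and $(\operatorname{Log}x)^2\le Cx$. □

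## 4 Extremal Graphs

From now on, except in Appendix A, $\Delta\ge2$ is an integer and $\Sigma=\{0,\ldots,\Delta-1\}$. Our examples build on the familiar winning-streak chain, which can be left only after a long run of one letter.

### 4.1 Large Degree

Fix $\rho\ge2$, and let $\Delta>\rho$ and $\eta=0$. Take vertices $(\sigma,j)$ with $\sigma=\pm1$ and $0\le j<\rho$. For $j<\rho-1$, join $(\sigma,j)$ to $(\sigma,j+1)$ with weight one. Join $(\sigma,\rho-1)$ with weight one to every vertex of sign $-\sigma$. Finally, join each $(\sigma,j)$ to $(\sigma,0)$ with the weight that makes its out-degree $\Delta$. This graph belongs to $\mathcal G(\Delta,\rho)$.

By symmetry, the mass $\pi_j$ of $(\sigma,j)$ satisfies $\pi_j=(\pi_{j-1}+\pi_{\rho-1})/\Delta$ for $j\ge1$. Hence $\pi_j\sim\Delta^{-j}/2$ as $\Delta\to\infty$. Taking $g=\sigma$ in (2) gives

$$K_{\max}\ge\left(\tfrac14-o(1)\right)\Delta^\rho/\rho.$$

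So Corollary 1 is sharp up to an absolute constant in this regime. The logarithmic factors appear when $\Delta$ is fixed.

### 4.2 Fixed Degree

Take integers $r\ge0$, $t\ge1$ and $h$ with

$$3t+2r+2\le h\le\Delta^{2t}, \tag{8}$$

and a surjection $J:\Sigma^{2t}\to\{0,\ldots,h-1\}$. We define an unweighted graph $H$ with five kinds of vertices. Each vertex has either two out-edges or one out-edge for each letter of $\Sigma$. Below, $\sigma,\tau\in\{\pm1\}$, $x\in\Sigma^r$, and $z$ is a word over $\Sigma$.

1. **Trap vertices** $T(\sigma,xa,j)$, where $a$ is a nonzero letter and $0\le j<h$. A nonzero letter $b$ leads to $T(\sigma,w,0)$, where $w$ consists of the last $r+1$ letters of $xa0^jb$. The letter $0$ increases $j$ by one, except that at $j=h-1$ it leads to $X(\sigma,x)$.

2. **Exits** $X(\sigma,x)$. The two successors are $U(\sigma,\tau,x,\emptyset)$ for $\tau=\pm1$.

3. **Ramp vertices** $U(\sigma,\tau,x,z)$, where $|z|\le t$. If $|z|<t$, the letter read is appended to $z$. If $|z|=t$, the two successors are $X(\tau,x)$ and $F(\tau,x,z)$.

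4. **Fan vertices** $F(\tau,x,z)$, where $t\le|z|<2t$. The letter read is appended to $z$. If the new word $z'$ has length $2t$, the successor is $N(\tau,x,z',0)$.

5. **Shift vertices** $N(\tau,x,z,s)$, where $|z|=2t$ and $0\le s\le r$. If $s<r$, the letter $b$ leads to $N(\tau,x_2\cdots x_rb,z,s+1)$. If $s=r$, the letter $0$ leads to $X(\tau,x)$, and a nonzero letter $b$ leads to $T(\tau,xb,J(z))$.

To obtain larger graphs, we use iterated line digraphs (Fiol et al, 1984). The vertices of $H^{[k]}$ are the walks of length $k$ in $H$. An edge extends a walk by one step and deletes its first vertex. In particular, $H^{[0]}=H$.

**Lemma 2** *Suppose that (8) holds and $0\le k\le\Delta^h/8$. Then $H^{[k]}$ is an unweighted aperiodic graph in $\mathcal G(\Delta,h+r+2t+k+5)$ with $\Theta((r+1)\Delta^{r+2t+k})$ vertices. For every $0\le\eta\le1/2$,*

$$\frac1\Phi\ge c\min\{1/\eta,\Delta^h\},\qquad\frac1\gamma\ge c\min\{1/\eta,t\Delta^h\}.$$

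*If also $r=k=0$, $h\ge10$ and $\eta\le\Delta^{-h}$, then $K_{\max}\ge c\min\{1/\eta,t\Delta^h\}$.*

**Proof** *Size.* There are $2(r+1)\Delta^{r+2t}$ shift vertices and, by (8), $O(\Delta^{r+2t})$ other vertices. Each vertex starts at most $\Delta^k$ walks of length $k$.

Now read a random word from a shift vertex. The walk stays among shift and trap vertices if the letter read at $s=r$ and the next letter are nonzero, and no run of $h$ zeros occurs. This has probability at least $1/4-k\Delta^{-h}\ge1/8$. So each shift vertex starts at least $\Delta^k/8$ walks.

*Diameter.* From $X(\sigma,x)$ one can reach:

- every exit, ramp vertex and fan vertex with the same $x$, within $2t+3$ steps;
- every $N(\tau,x',z,s)$ for which $x'$ begins with the last $r-s$ letters of $x$, in $2t+2+s$ steps;
- every trap vertex and every exit, within $2t+r+3$ steps, by passing through the layer $s=r$.

Let $u$ be a word of length at most $r$. From any trap vertex, reading $1u10^h$ leads in $|u|+h+2$ steps to an exit whose word ends with $u$. To reach $N(\tau,x',z,s)$, take $u$ to be the first $r-s$ letters of $x'$. For the other targets, take $|u|=r$. In every case the total length is at most $h+r+2t+5$.

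From a vertex outside the traps, some exit is within $t+r+1$ steps. Every exit is within $2t+r+3$ further steps, and every vertex within $2t+r+3$ more. The total is $5t+3r+7$, which is at most $h+r+2t+5$ by (8).

Passing to $H^{[k]}$ adds at most $k$ to the diameter. The loop at $T(\sigma,1^{r+1},0)$ gives aperiodicity.

*Stationary mass.* Map each vertex of $H^{[k]}$ to its endpoint in $H$. Let $\bar\pi$ and $\mu$ be the images of the stationary and uniform distributions. With $P$ now denoting the walk on $H$, the stationarity equations give

$$\bar\pi=(1-\eta')\bar\pi P+\eta'\mu,\qquad\eta'=\frac{\eta n}{n-1+\eta}\le2\eta, \tag{9}$$

where $n$ is the size of $H^{[k]}$. Thus $\bar\pi$ is stationary for the walk on $H$ that teleports to $\mu$ with probability $\eta'$.

Say that this walk *restarts* whenever it has just teleported or is at a trap vertex with $j=0$. From such a trap vertex, it reaches an exit before the next restart with probability at most $\Delta^{-h}$.

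From an exit, it visits an exit again before restarting with probability at most $7/8$. Indeed, three choices of probability at least $1/2$ each take it into the fan, into a trap, and then to $j=0$. Counting visits between restarts shows that the exits have total mass at most $8\delta$, where $\delta=\Delta^{-h}+\eta'$.

Arrange the vertices outside the traps in levels: first the exits, then the ramp and fan vertices by $|z|$, and then the shift vertices by $s$. Each level after the first receives edges only from the preceding level. By (9), every level has mass at most $8\delta+\eta'\le9\delta$.

*Test functions.* Let $g=\sigma$ on traps and exits, and $g=\tau$ on fan and shift vertices. On ramps, put

$$g=\sigma+(\tau-\sigma)|z|/t.$$

Define $g'$ in the same way, except that on ramps $g'=\sigma$ if $z=\emptyset$ and $g'=\tau$ otherwise. Lift both functions to $H^{[k]}$ through the endpoint map.

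Reversing all signs is an automorphism, so both functions have mean zero. The vertices $U(\sigma,\sigma,x,z)$ and $U(\sigma,-\sigma,x,z)$ have the same $\mu$-mass, and hence, by (9), the same $\bar\pi$-mass. It follows that $\sum_i\pi_ig_i^2\ge1/2$.

Along edges of $H$, the function $g'$ changes at just one level. The function $g$ changes at $t$ levels, by at most $2/t$ at each. Therefore

$$\mathcal E_1(g')\le18\delta+2\eta,\qquad\mathcal E_2(g)\le36\delta/t+4\eta.$$

The definition of $\Phi$ and (2) give the first two bounds.

Under the additional hypotheses, there are $2t+3\le h$ levels. Their total mass is at most $27h2^{-h}<1/2$. So the traps have mass at least $1/2$, and the $2(\Delta-1)$ trap vertices with $j=0$ have total mass at least $1/8$. Apply the second part of (2) at the heaviest of them. □

**Theorem 2** *Fix an integer $\Delta\ge2$ and $0<\varepsilon<1$. For all sufficiently large $\rho$ and all $\rho\le n\le\Delta^{(1-\varepsilon)\rho}$, there is an unweighted aperiodic graph in $\mathcal G(\Delta,\rho)$ with $\Theta(n)$ vertices such that, for every $0\le\eta\le1/2$,*

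$$\frac1\Phi\ge c\min\{1/\eta,\kappa_1(n,\Delta,\rho)\},\qquad\frac1\gamma\ge c\min\{1/\eta,\kappa_2(n,\Delta,\rho)\}.$$

*The constants depend only on $\Delta$ and $\varepsilon$.*

**Proof** Set

$$n_0=\min\{n,\Delta^{\varepsilon\rho/4}\},\qquad k=\lfloor\log_\Delta(n/n_0)\rfloor,\qquad r=\lfloor\tfrac14\log_\Delta(n_0/\rho)\rfloor.$$

Let $t$ be the least integer with $(r+1)\Delta^{r+2t}\ge n_0$, and put $h=\rho-k-r-2t-5$.

Since $r+1\le\Delta^r$, we have $\Delta^{2t}\ge\sqrt{n_0\rho}\ge\rho\ge h$. Also $r+2t\le\varepsilon\rho/4+2$ and $k\le(1-\varepsilon)\rho$, so $h\ge3\varepsilon\rho/4-7$. Lemma 2 therefore applies for large $\rho$ and gives a graph with $\Theta(n)$ vertices. Finally,

$$\Delta^h\ge c\,\frac{(r+1)\Delta^\rho}{n},\qquad r+1\ge c\operatorname{Log}(n/\rho),\qquad t\ge c\operatorname{Log}n.\qquad\square$$

We can now give the directed counterpart of (1).

**Theorem 3** *Fix an integer $\Delta\ge2$. Uniformly in $\rho\ge1$ and $0\le\eta\le1/2$,*

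$$\sup_{G\in\mathcal G(\Delta,\rho)}K_{\max}=\Theta\left(\min\left\{\frac1\eta,\frac{\Delta^\rho\operatorname{Log}\rho}{\rho}\right\}\right).$$

*This order is attained by unweighted aperiodic graphs.*

**Proof** The upper bound is Corollary 1. For the lower bound, take $r=k=0$ and $t=\lceil\frac12\log_\Delta h\rceil$. Then (8) holds for all $h\ge10$. Choose the largest $h\ge10$ satisfying

$$h+2t+5\le\rho,\qquad\eta\le\Delta^{-h}.$$

By maximality, either $\Delta^{h+1}>1/\eta$ or $h+2t\ge\rho-7$. In the second case, $\Delta^{2t}\le\Delta^2h$ and $h\ge c\rho$ give $t\Delta^h\ge c\Delta^\rho(\operatorname{Log}\rho)/\rho$. In both cases Lemma 2 proves the claim.

If no such $h$ exists, the minimum in the theorem is bounded by a constant. The complete directed graph with loops on $\Delta$ vertices then suffices, since $\|\mathbf L\|\le2$ implies $K_{\max}\ge(n-1)/(2n)$. □

**Remark** The two logarithms have different sources. The factor $\operatorname{Log}(n/\rho)$ arises because a path can begin its escape from a trap at $r+1$ different times, each serving a different layer of targets. The factor $\operatorname{Log}n$ arises because the quadratic energy treats a ramp as $t$ resistors in series, so it affects $\gamma$ but not $\Phi$.

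## 5 Generalization Bounds

A large kernel weakens the stability bound, but this alone does not show that the algorithm overfits. We now bound its actual generalization gap from both sides.

Each vertex has a label $y_i\in[0,M]$. The ranking error $R_V(f)$ is the average loss over all pairs of distinct vertices. A pair costs $|y_i-y_j|$ if $f$ orders it incorrectly, and half of this if $f$ ties it. The hinge and truncated hinge losses are

$$\ell_{\rm h}(f,i,j)=\big(|y_i-y_j|-(f_i-f_j)\operatorname{sgn}(y_i-y_j)\big)_+,\qquad\ell_1=\min\{\ell_{\rm h},|y_i-y_j|\}.$$

Let $S$ be a uniformly random subset of $V$ of size $m\ge2$, and let $R_S^\ell$ denote the average of a loss $\ell$ over pairs in $S$. The algorithm returns

$$f_S=\arg\min_{f\in\mathcal F}\left\{R_S^{\ell_{\rm h}}(f)+\lambda\,\mathbf f^T\mathbf L\mathbf f\right\}.$$

Here $\mathcal F$ is the reproducing kernel Hilbert space of $\mathbf L^+$. Theorem 6 and Lemma 1 of Agarwal (2008) give

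$$\mathbf E_S\left[R_V(f_S)-R_S^{\ell_1}(f_S)\right]\le\frac{64K_{\max}}{\lambda m}. \tag{10}$$

Let $\Gamma$ be the supremum of the left side over all graphs in $\mathcal G(\Delta,\rho)$ with at least $m$ vertices and all labels in $[0,M]$. Put

$$\Lambda=\min\{1/\eta,\ \Delta^\rho/m\}.$$

The lower bound rests on the following construction, proved in Appendix B.

**Lemma 3** *Fix an integer $\Delta\ge2$. Let $\rho$ be sufficiently large and $2\le m\le\Delta^\rho/\rho^4$. There is an unweighted aperiodic graph in $\mathcal G(\Delta,\rho)$ with the following property. For all $0\le\eta\le1/2$ and $\lambda,b>0$, there are labels in $[0,2b]$ such that*

$$R_S^{\ell_{\rm h}}(f_S)\le\frac{C\rho^4\lambda mb^2}{\Lambda}\quad\text{for every }S,\qquad\mathbf E_SR_V(f_S)\ge cb.$$

**Theorem 4** *Fix an integer $\Delta\ge2$. For all sufficiently large $\rho$, all $2\le m\le\Delta^\rho/\rho^4$, all $0\le\eta\le1/2$ and all $\lambda,M>0$,*

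$$c\min\left\{M,\frac{\Lambda}{\rho^4\lambda m}\right\}\le\Gamma\le C\min\left\{M,\frac{\rho^2\Lambda}{\lambda m}\right\}.$$

*The upper bound holds for all $\rho\ge1$ and $m\ge2$.*

**Proof** Apply Theorem 1 with the exact diameter. Since $m\le n\le2\Delta^\rho$, it gives $K_{\max}\le C\rho^2\Lambda$. The upper bound follows from (10) and $R_V\le M$.

For the lower bound, apply Lemma 3 with $b=c'\min\{M,\Lambda/(\rho^4\lambda m)\}$. For a sufficiently small constant $c'\le1/2$, the training error is at most half the lower bound on $\mathbf E_SR_V(f_S)$. □

For fixed $\Delta$, $\lambda$ and $M$, the number of labels needed to make $\Gamma$ a small constant is therefore $\min\{1/\eta,\Delta^{\rho/2}\}$, up to factors polynomial in $\rho$. On undirected graphs, (1) and (10) show that $O(\rho)$ labels suffice.

**Corollary 2** *Fix an integer $\Delta\ge2$, and let $\eta=0$, $\lambda=M=1$ and $m=\lfloor\Delta^{\rho/2}/\rho^3\rfloor$. For all sufficiently large $\rho$, there is a labeled unweighted aperiodic graph in $\mathcal G(\Delta,\rho)$ on which the training hinge error is always $O(\rho^{-2})$, while $\mathbf E_SR_V(f_S)\ge c$.*

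**Proof** Take $b=1/2$ in Lemma 3. □

With these parameters, the bound that Corollary 2 of Agarwal (2008) proves for undirected graphs would force $\mathbf E_SR_V(f_S)\to0$. That bound therefore cannot be extended to directed graphs, even if $\rho$ is replaced in it by any polynomial in $\rho$.

## 6 Discussion

For each fixed $\Delta$, we have determined up to constants how large the directed Laplacian kernel can be in terms of the diameter and the teleportation probability. The bound is exponential in the diameter unless teleportation caps it, and the ranking algorithm can need exponentially many labels to generalize. Teleportation thus has a statistical role even when the graph is already strongly connected and aperiodic.

Some questions remain. The two sides of Theorem 4 differ by a factor of order at most $\rho^6$. The constants in Section 4.2 depend on $\Delta$, and Theorem 2 does not cover $n=\Delta^{\rho-o(\rho)}$. Finally, our examples have large in-degrees and are not constructed as nearest-neighbour graphs. Better bounds may hold under either restriction.

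## A Proof of Theorem 1

By Section 3, we may assume $\eta\le1/(2\rho)$, condition (6), and $\rho\le n<\rho^2$. We must show that $\mathcal E:=\mathcal E_p(g)\ge c/\kappa_p$.

If $\rho$ is bounded by an absolute constant, Lemma 1 suffices. We therefore assume that $\rho$ is large. We may also assume $\mathcal E\le n\Delta^{-\rho}$, since otherwise the claim is immediate.

**Step 1: a small separating set.** Let $I=\{i:\pi_ig_i^p\ge1/(2n)\}$. Then $\sum_{i\in I}\pi_ig_i^p\ge1/2$.

Consider a path of length at most $3\rho/4$ starting at $i\in I$. Each of its edges $(a,a')$ has $\pi_aQ_{aa'}\ge\frac12\Delta^{-3\rho/4}\pi_i$. Hence

$$|g_a-g_{a'}|^p\le\frac{2\Delta^{3\rho/4}\mathcal E}{\pi_i}\le4\rho^42^{-\rho/4}g_i^p.$$

Summing the changes along the path gives, for large $\rho$,

$$g_a\ge g_i/2\qquad\text{whenever }i\in I\text{ and }\operatorname{dist}(i,a)\le3\rho/4. \tag{11}$$

In particular, $\operatorname{dist}(I,v)>3\rho/4$ for every $v\in B$.

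The sets $\{a:\operatorname{dist}(I,a)=l\}$, for $0\le l\le\rho/2$, are disjoint. One of them, say $Z$, has

$$|Z|\le2n/\rho.$$

Distance from $I$ increases by at most one along an edge, so every path from $I$ to $B$ meets $Z$.

For each $(i,v)\in I\times B$, fix a shortest path from $i$ to $v$, and let $a(i,v)$ be its *last* vertex in $Z$. This vertex is at distance more than $\rho/4$ from $v$. It therefore occurs within the first $3\rho/4$ steps, and (11) gives

$$g_i\le2g_{a(i,v)}. \tag{12}$$

**Step 2: dividing the energy.** Let $(X_s)$ be the walk with transition matrix $Q$, and let $\tau$ be its first positive hitting time of $Z$. For $a\in Z$, put

$$e_a=\pi_a\,\mathbf E_a\sum_{s=1}^{\tau}|g(X_s)-g(X_{s-1})|^p.$$

The cycle formula for an irreducible finite chain states that $\pi_j=\sum_{a\in Z}\pi_a\mathbf E_a\sum_{s=0}^{\tau-1}\mathbf I_{\{X_s=j\}}$. It implies

$$\sum_{a\in Z}e_a=\mathcal E. \tag{13}$$

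For $s\le\rho$, let $b_a(s)$ count the vertices of $B$ that can be reached from $a$ in at most $s$ steps without returning to $Z$. We claim that

$$\pi_ag_a^p\,b_a(s)\le C\Delta^s(\operatorname{Log}n)^{p-1}e_a. \tag{14}$$

To prove this, suppose $b=b_a(s)\ge1$. Delete $Z\setminus\{a\}$ from $G$, and take a breadth-first tree from $a$, truncated at depth $s$. For a tree edge $u$, let $l(u)$ be the depth of its head and $D_u$ the absolute change of $g$ along it. Let $\theta_u$ be the fraction of the $b$ targets whose tree paths use $u$. Then

$$g_a\le\sum_u\theta_uD_u,\qquad e_a\ge\frac{\pi_a}{2}\sum_u\Delta^{-l(u)}D_u^p.$$

The first inequality averages over the tree paths to the targets. The second counts only the steps that the walk takes while it is still following the tree.

By (4), $\theta_u\le\min\{1,2\Delta^{s-l(u)}/b\}$. This proves (14) for $p=1$.

For $p=2$, note that the numbers $\theta_u$ at any one depth sum to at most one. Hence (7) gives

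$$\sum_u\theta_u^2\Delta^{l(u)}\le\sum_{l=1}^s\min\{\Delta^l,2\Delta^s/b\}\le C\,\frac{\Delta^s}{b}\operatorname{Log}n.$$

The Cauchy–Schwarz inequality now proves (14).

**Step 3: counting pairs.** Give $(i,v)\in I\times B$ the weight $\pi_ig_i^p/|B|$. The total weight is at least $1/2$. For $a\in Z$ with $g_a>0$, define

$$x_a=\frac{\Delta^\rho}{n}(\operatorname{Log}n)^{p-1}e_a,\qquad z_{a,l}=\pi_ag_a^p\Delta^l.$$

Consider the pairs with $a(i,v)=a$ and $\operatorname{dist}(i,a)=l$. By (5), (6) and (12), the sum of $\pi_ig_i^p$ over the sources $i$ that occur is at most $8\min\{1,z_{a,l}\}$.

Their targets are all counted by $b_a(\rho-l)$. By (14), these targets form a fraction at most $C\min\{1,x_a/z_{a,l}\}$ of $B$. Thus, for an absolute constant $C_0\ge1$,

$$\frac12\le C_0\sum_a\sum_l\min\{1,z_{a,l}\}\min\{1,x_a/z_{a,l}\}. \tag{15}$$

Set $\delta=\rho/(16C_0n)$. For fixed $a$, the numbers $z_{a,l}$ form a geometric progression of ratio $\Delta$. Split the inner sum into three parts:

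- The terms with $z_{a,l}<\delta$ contribute at most $2\delta$.
- There are at most $\operatorname{Log}(1/\delta)$ terms with $\delta\le z_{a,l}\le1$, and each is at most $x_a$.
- The terms with $z_{a,l}>1$ contribute at most $2x_a$.

Since $2C_0\delta|Z|\le1/4$, (13) and (15) give

$$\frac14\le3C_0\operatorname{Log}(1/\delta)\sum_ax_a\le C\operatorname{Log}(n/\rho)\,\frac{\Delta^\rho}{n}(\operatorname{Log}n)^{p-1}\mathcal E=C\kappa_p\mathcal E.\qquad\square$$

## B Proof of Lemma 3

We attach pairs of traps to a de Bruijn graph. Each attachment lengthens the paths through it, so we place the attachments at the words of a non-overlapping code. The code we use is classical; see Gilbert (1960) and Blackburn (2015).

**Step 1: the code.** For $t\ge8$, let $a=\lceil\log_\Delta(2t)\rceil$. The codewords are the words $0^a1w1\in\Sigma^t$ in which $w$ contains no run of $a$ zeros. By a union bound, there are at least $\frac12\Delta^{t-a-2}\ge c_0\Delta^t/t$ of them.

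No nonempty proper suffix of a codeword is a prefix of a codeword. Indeed, such a suffix ends in $1$ and does not contain $0^a$.

Choose the least $t\ge8$ with $c_0\Delta^t/t\ge4m$, and select $4m$ codewords. For large $\rho$, we have $t\le\rho$ and $\Delta^t\le Cm\rho$. Put

$$r=\lceil\log_\Delta\rho\rceil,\qquad h=\rho-t-2r-7.$$

Then

$$\Delta^h\ge\frac{c\,\Delta^\rho}{m\rho^3}. \tag{16}$$

In particular, $1\le h\le\Delta^r$ for large $\rho$.

**Step 2: the graph.** Start with the de Bruijn graph on $\Sigma^t$, in which an edge deletes the first letter and appends an arbitrary letter.

For each selected codeword $x$, redirect all edges entering $x$ to a new *gate*. The gate points to $x$ and to a *splitter*. The splitter points to the entrances of two identical copies of the following structure.

- A hub $o$ points to a vertex $v_1$ and to the root of a complete $\Delta$-ary out-tree of depth $r$, called the *crown*. Each leaf of the crown points to $o$.
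- For $1\le j\le h$, the vertex $v_j$ points to $v_{j+1}$ and to $\Delta-1$ distinct leaves of the crown. Here $v_{h+1}=x$.
- The *entrance* points to $o$ and to the root of an out-tree of depth $r$ and out-degree at most $\Delta$, whose leaves are $v_1,\ldots,v_h$.

The hub, the crown and $v_1,\ldots,v_h$ form a *trap*. All the vertices added at $x$ form a *site*. Exchanging the two copies at a site is an automorphism of the graph.

From any vertex of a site, its codeword is within $h+r+3$ steps. A de Bruijn walk of length $t$ enters at most one codeword, so it passes through at most one gate. Every vertex of a site is within $r+4$ steps of its gate. The diameter is therefore at most $h+t+2r+7=\rho$. The loop at $0^t$ gives aperiodicity.

The graph has at most $\Delta^t+Cm\Delta^r\le C'm\Delta^r$ vertices, and $8m\Delta^r$ of them are crown leaves. Hence pairs of crown leaves from different sites form a constant fraction of all pairs.

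**Step 3: the flow out of a trap.** Let $T$ be a trap with hub $o$, and put $\alpha=(1-\eta)^{r+1}$. Each crown leaf has stationary mass at least

$$p_T:=\tfrac12\alpha\Delta^{-r}\pi_o.$$

From any vertex of $T$, the walk reaches $o$ before leaving $T$ with probability at least $\alpha/2$.

Starting at $o$, the walk without teleportation leaves $T$ before returning to $o$ with probability at most $\Delta^{-h}$. It takes at most $r+4$ steps in expectation to do one or the other. With teleportation, the probability of leaving before returning is therefore at most $\Delta^{-h}+(r+4)\eta$.

Passages from $V\setminus T$ to $o$ alternate with passages from $o$ to $V\setminus T$, so they have the same long-run frequency. Thus

$$\tfrac12\alpha\,\phi(T)\le\pi_o\left(\Delta^{-h}+(r+4)\eta\right).$$

It follows that

$$\frac{\phi(T)}{p_T}\le4\alpha^{-2}\Delta^r\left(\Delta^{-h}+(r+4)\eta\right)\le\frac{C\rho^4}{\Lambda}. \tag{17}$$

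To check the last inequality, consider two cases. If $\eta\le1/(r+1)$, then $\alpha\ge1/4$, and we use (16). Otherwise, use $\alpha^{-2}\le4^{r+1}\le16\rho^2$ and $\Delta^{-h}\le(r+1)\eta$.

**Step 4: the labels.** Give each site $x$ an independent uniform sign $\xi_x$. Call its traps $T_x^+$ and $T_x^-$, and let $p_x$ be their common value of $p_T$. Define

$$g=b\sum_x\frac{\xi_x}{\sqrt{p_x}}\left(\mathbf 1_{T_x^+}-\mathbf 1_{T_x^-}\right),\qquad f_i^*=\sqrt{\pi_i}\,g_i,$$

and

$$y_i=b+\max\{-b,\min\{b,f_i^*\}\}.$$

The two traps at a site have equal mass, so $f^*\in\mathcal F$. Each transition meets at most two traps, so (17) gives

$$\mathbf f^{*T}\mathbf L\mathbf f^*\le2b^2\sum_T\frac{\phi(T)}{p_T}\le\frac{C\rho^4mb^2}{\Lambda}.$$

The labels are a nondecreasing $1$-Lipschitz function of $f^*$. Hence $f^*$ has zero hinge loss on every pair. Comparing the objective at $f_S$ and at $f^*$ proves the training-error bound, for every $S$ and every choice of signs.

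**Step 5: the ranking error.** The $4m$ sites have equal size, so $S$ meets any given site with probability at most $1/4$. Take two crown leaves in different sites. With probability at least $1/2$, the set $S$ misses both sites.

Conditional on any such $S$, the two labels are independent and uniform on $\{0,2b\}$, and they are independent of $f_S$. The expected loss on the pair is then $b/2$, whatever order $f_S$ assigns to it.

By Step 2, these pairs form a constant fraction of all pairs. Thus $\mathbf E_\xi\mathbf E_SR_V(f_S)\ge cb$, and some fixed choice of signs gives $\mathbf E_SR_V(f_S)\ge cb$. □
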